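# Decentralized Control with Independent Transitions and Observations: The Complexity of Sharing Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with independent transitions and observations interact only through their common reward. Optimal finite-horizon planning for such agents is NP-complete when each of them knows its local state. Goldman and Zilberstein (2004) asked whether the problem stays below NEXP when local states are hidden, and how information sharing affects it. We show that without sharing the problem is PSPACE-complete, for any number of agents. It becomes NEXP-complete, already for two agents with a goal-oriented objective, if they can communicate at unit cost or can both see a fair coin tossed at every step. We also classify the cases in between. Planning with $b$ shared bits is equivalent, up to an additive logarithmic change in $b$, to deciding whether a polynomial-space verifier accepts some witness of $2^b$ bits. Unless PSPACE = NEXP, therefore, communication does raise the worst-case complexity of this class.

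## 1. Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private information. Finite-horizon planning is PSPACE-complete for one agent (Papadimitriou & Tsitsiklis, 1987) and NEXP-complete for two (Bernstein, Givan, Immerman, & Zilberstein, 2002). This gap has motivated the study of loosely coupled teams. For example, two rovers may move and sense separately while being rewarded for what they achieve together.

Goldman and Zilberstein (2004) organized such problems into a taxonomy. Its central result is that independent transitions and observations lower the complexity to NP-complete, provided that the agents' observations jointly determine the state. In their model of communication, allowing messages leaves this unchanged. Joint observability forces each agent to know its local state exactly, so it excludes a rover with a noisy position sensor. They left three questions open.

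1. Without joint observability, do independent transitions and observations still give a complexity below NEXP (their Section 3)?
2. How does direct communication affect this class, with or without goal-oriented behavior (their Section 5.2)?
3. What happens if the agents observe common features that they cannot control (their Section 2.2)?

Later work has studied neighboring classes. Allen and Zilberstein (2009) showed that several small relaxations of independence restore NEXP-completeness. Networked distributed POMDPs (Nair, Varakantham, Tambe, & Yokoo, 2005) have hidden local states, but also a shared uncontrolled state that correlates the observations. Liu, You, and Zhang (2026) give hardness results and algorithms for communication under various information structures with general dynamics. To our knowledge, the best bounds for the Dec-POMDPs in the three questions have remained the inherited ones: PSPACE-hardness and membership in NEXP.

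We answer all three questions for Dec-POMDPs. The first class is PSPACE-complete and the other two are NEXP-complete. These answers are the two ends of a single classification, whose parameter is the number of bits that the agents' processes share.

Our upper bounds build on the idea that an agent needs only a summary of the other agents' policies. This idea underlies the coverage set algorithm (Becker, Zilberstein, Lesser, & Goldman, 2004), bilinear formulations (Petrik & Zilberstein, 2009), and influence-based abstraction (Witwicki & Durfee, 2010; Oliehoek, Witwicki, & Kaelbling, 2021). The closest complexity argument is that of Brice, Cano, Chatterjee, Henzinger, and Muroya (2026). They place single-agent multi-environment POMDPs in PSPACE by storing payoff vectors instead of policies. We store local reward functions instead, and obtain them from one round of the best responses used by Nair, Tambe, Yokoo, Pynadath, and Marsella (2003).

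Our lower bounds use three known devices. Hidden spot checks come from Papadimitriou and Tsitsiklis (1987) and Bernstein et al. (2002). Using a second agent as a lookup table comes from multi-prover proofs (Fortnow, Rompel, & Sipser, 1994). The random parity test for equality is standard in communication complexity (Kushilevitz & Nisan, 1997). The difficulty here is that the agents' private inputs must be independent, and that their local processes are too small to store those inputs.

Section 2 defines the model and shows that small local reward tables describe an optimal joint policy. Section 3 proves the classification. Section 4 gives the resulting algorithm for agents that share nothing, and Section 5 treats direct communication with a cost.

## 2. The Model

We describe a team by one local process per agent, together with signals that carry every dependence among these processes.

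**Definition 1 (Dec-POMDP with Signals)** *There are $n$ agents and a horizon $T$. Agent $i$ has finite sets $S_i$, $A_i$ and $\Omega_i$ of local states, actions and observations, and an initial state $s_i^0$. Step $t\in\{1,\dots,T\}$ proceeds as follows from the state $s=(s_1,\dots,s_n)$.*

1. *Each agent $i$ chooses an action $a_i$.*
2. *Signals $z=(z_0,z_1,\dots,z_n)$ are drawn independently from finite sets, which may depend on $t$. The environment's signal $z_0$ has distribution $Q_{0,t}(\cdot\mid z_0^{-})$, where $z_0^-$ is its previous value (a fixed symbol if $t=1$). For $i\ge1$, $z_i$ has distribution $Q_{i,t}(\cdot\mid s_i,a_i)$.*
3. *Independently for each $i$, a new local state and an observation are drawn from $K_{i,t}(s_i',o_i\mid s_i,a_i,z)$.*
4. *The team earns $R_t(s,a,z,s')$.*

A *local policy* $\delta_i$ maps agent $i$'s observation sequences to actions. Rewards are not observed, and signals are seen only insofar as they affect observations. The value $V(\delta)$ of a joint policy is its expected total reward. Randomized policies are mixtures of deterministic ones, so we consider only the latter. To *decide* a problem is to determine whether $\max_\delta V(\delta)\ge\theta$ for a given rational $\theta$.

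As usual, $T$ is written in unary. The distributions are explicit tables of rational numbers. Rewards are scaled to integers and given by a table or, to accommodate many agents, by a Boolean circuit. We write $N$ for the input length, so $|R_t|\le 2^N$. We write $D$ for the product of the denominators of all the probabilities. Dependence on $t$ can be removed by adding a clock to the local states.

If every signal set is a singleton, then $K_{i,t}$ is an ordinary local transition and observation model. This is the class with *independent transitions and observations* of Goldman and Zilberstein (2004). An example is their problem of two rovers that must meet on a grid, with the position sensors made noisy.

### 2.1 Information Sharing

Signals express each of the three forms of sharing that Goldman and Zilberstein distinguish.

- **Common uncontrollable features.** The feature is $z_0$, and it is part of every agent's observation. For the rovers, it could be the weather.
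- **Indirect communication.** The signal $z_i$ depends on agent $i$'s state and action, and it affects what others observe.
- **Direct communication.** In a message step, the action is a letter, the signal equals that letter, and the other agents observe it. Any cost is charged through $R_t$.

A *record* of length $t$ is a sequence $h=(z^1,\dots,z^t)$ of signal tuples. It is *possible* if it has positive probability under some joint policy.

**Definition 2 (Sharing Budget)** *A problem has budget $b$ if at most $2^b$ records of length $T$ are possible.*

We take $b$ to be part of the input, in unary. Every possible record extends to one of length $T$, so at most $2^b$ records of any one length are possible.

A record is possible exactly when some sequence of joint actions, states and observations accompanies it with all the probabilities $Q$ and $K$ positive. Indeed, the agents can play those actions regardless of what they observe. Possible records can therefore be recognized, counted and numbered in polynomial space, and a stated budget can be checked.

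Independent transitions and observations give budget zero. If the rovers share a hidden terrain type that is drawn once, the budget is $O(\log N)$. The same holds if each rover may send a constant number $c$ of non-null letters from an alphabet $\Sigma$, at times of its choosing. In that case at most $(1+T|\Sigma|)^{2c}$ records are possible.

### 2.2 Goal-oriented Behavior

We call a problem *goal-oriented* if all control actions have the same cost and the only other reward, apart from message costs, is paid at time $T$ according to the goal state reached. This is the uniform-cost case of Goldman and Zilberstein's definition. The action costs shift all values equally, so we omit them.

In our constructions, local states contain a clock, and the goal states are those whose clocks read $T$. The free waiting action that Goldman and Zilberstein allow at goal states thus plays no role.

### 2.3 Local Reward Tables

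Fix an agent $i$ and a record $h=(z^1,\dots,z^t)$. Give a local trajectory $(a^1,s^1,o^1,\dots,a^t,s^t,o^t)$, starting at $s^0=s_i^0$, the weight

$$\prod_{\tau=1}^{t} Q_{i,\tau}(z_i^\tau\mid s^{\tau-1},a^\tau)\,K_{i,\tau}(s^\tau,o^\tau\mid s^{\tau-1},a^\tau,z^\tau). \tag{1}$$

For a local transition $e\in S_i\times A_i\times S_i$, let $x_i(h,e;\delta_i)$ be the total weight of the trajectories that follow $\delta_i$ and have $(s^{t-1},a^t,s^t)=e$. Let $\mu(h)$ be the probability of the environment's signals in $h$. Given local transitions $e_1,\dots,e_n$, write $R(h,e_1,\dots,e_n)$ for the resulting reward at step $t$.

The first lemma combines the sequence form of a policy (Koller, Megiddo, & von Stengel, 1996) with the rectangle property of communication protocols.

**Lemma 1** *For every joint policy,*

$$V(\delta)=\sum_h\sum_{e_1,\dots,e_n}\mu(h)\,R(h,e_1,\dots,e_n)\prod_{i=1}^n x_i(h,e_i;\delta_i), \tag{2}$$

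*where $h$ ranges over the possible records of lengths $1,\dots,T$. Each $x_i(h,e;\delta_i)$ is a nonnegative multiple of $D^{-2T}$, and $\sum_e x_i(h,e;\delta_i)\le1$.*

**Proof.** Consider a joint trajectory of length $t$ with record $h$. If every local trajectory follows its policy, its probability is $\mu(h)$ times the product of the $n$ weights (1). Otherwise its probability is zero. Once $h$ is fixed, each weight and each policy constraint involves only one local trajectory. Summing over trajectories shows that $\mu(h)\prod_i x_i(h,e_i;\delta_i)$ is the probability of seeing $h$ with last transitions $e_1,\dots,e_n$. This gives (2).

Each weight is a product of at most $2T$ multiples of $1/D$. For the last claim, bound the factors $Q$ by one and sum out the factors $K$, starting with the last step. □

A *local reward table* for agent $i$ assigns an integer $w(h,e)$ to each possible record $h$ and local transition $e$. It defines the single-agent objective

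$$U_i(\delta_i;w)=\sum_{h,e}w(h,e)\,x_i(h,e;\delta_i).$$

**Lemma 2** *To every table $w$ one can associate a policy $\delta_i[w]$ that maximizes $U_i(\cdot\,;w)$. If the entries of $w$ have polynomial length, then the action of $\delta_i[w]$ after any observation sequence is computable in polynomial space, given random access to $w$.*

**Proof.** For a sequence $u=(a^1,o^1,\dots,a^t,o^t)$, let $g(u)$ be the sum of $w(h,(s^{t-1},a^t,s^t))$ times the weight (1), over all possible records $h$ of length $t$ and all $s^1,\dots,s^t$. Then $U_i(\delta_i;w)$ is the sum of $g(u)$ over the nonempty sequences $u$ that follow $\delta_i$.

Set $F(u)=0$ if $u$ has $T$ steps, and otherwise

$$F(u)=\max_{a\in A_i}\sum_{o\in\Omega_i}\bigl[g(u,a,o)+F(u,a,o)\bigr]. \tag{3}$$

Let $\delta_i[w]$ choose the first maximizing action in (3). Its earlier actions, which form part of $u$, can be recomputed from the observations. By backward induction, $F(u)$ is the largest total that any policy can collect on proper extensions of $u$, and $\delta_i[w]$ attains it. Hence $\delta_i[w]$ maximizes $U_i$.

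We compute $g$ by enumerating its terms, and $F$ by a depth-first recursion of depth at most $T$. Every intermediate number is a multiple of $D^{-2T}$. It is also a sum of at most exponentially many terms, each bounded by $\max|w|$ in absolute value. All the numbers therefore have polynomial length. □

The next lemma replaces the team's reward by local rewards at no loss. Put $B=2^N D^{2nT}$, a number of polynomial length.

**Lemma 3** *There are tables $w_1,\dots,w_n$ with entries in $\{-B,\dots,B\}$ such that $(\delta_1[w_1],\dots,\delta_n[w_n])$ is an optimal joint policy. Together they occupy $2^bN^{O(1)}$ bits.*

**Proof.** Start with any optimal joint policy and treat the agents in the order $1,\dots,n$. When agent $i$ is treated, let $\delta$ be the current joint policy and define

$$w_i(h,e_i)=D^{2nT}\mu(h)\sum_{(e_j)_{j\ne i}}R(h,e_1,\dots,e_n)\prod_{j\ne i}x_j(h,e_j;\delta_j).$$

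Since $\mu(h)$ is a multiple of $D^{-T}$, Lemma 1 shows that this is an integer of absolute value at most $B$. By (2), every local policy $\delta_i'$ satisfies

$$U_i(\delta_i';w_i)=D^{2nT}\,V(\delta_i',\delta_{-i}).$$

Replacing $\delta_i$ by $\delta_i[w_i]$ therefore keeps the joint policy optimal. Later replacements do not alter agent $i$'s policy, so after $n$ replacements the joint policy has the required form. Table $w_i$ has at most $T2^b|S_i|^2|A_i|$ entries, which gives the size bound. □

## 3. A Taxonomy by Sharing Budget: Complexity Results

Table 1 lists the results. All the lower bounds hold for goal-oriented problems with two agents.

| Sharing between otherwise independent POMDPs | Complexity | Reference |
|---|---|---|
| None | PSPACE-complete | Theorem 1 |
| Budget $O(\log N)$ | PSPACE-complete | Theorem 1 |
| Budget $(\log N)^\alpha$, integer $\alpha\ge2$ | Complete for $\mathcal C_\alpha$ (Section 3.3) | Corollary 1 |
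| Budget $N^\varepsilon$, $\varepsilon>0$ | NEXP-complete | Corollary 1 |
| One common fair coin per step | NEXP-complete | Corollary 2 |
| Direct communication at unit cost | NEXP-complete | Theorem 3 |

*Table 1: Finite-horizon complexity when local states may be hidden.*

We measure complexity against a quantified Boolean formula that may consult a table once. It is a restricted form of the formulas with function quantifiers studied by Peterson, Reif, and Azhar (2001) and Lück (2016).

**Definition 3 (Table Formula)** *A table formula with address length $b\ge1$ consists of a quantifier prefix over Boolean variables $v_1,\dots,v_m$, where $m\ge b+1$, and a CNF formula $\varphi$ with $k\ge1$ clauses. Write $q=(v_{m-b},\dots,v_{m-1})$ and $\gamma=v_m$. The formula is* positive *if, for some $W:\{0,1\}^b\to\{0,1\}$, the prefix applied to $\varphi\wedge(\gamma=W(q))$ is true.*

A *verifier* is a deterministic machine with inputs $\xi$ and $1^b$ and with random access to a witness $W:\{0,1\}^b\to\{0,1\}$. It always halts, and it uses space polynomial in $|\xi|+b$. A verifier can evaluate a table formula for a given $W$. The converse follows from the classical halving argument (Savitch, 1970; Stockmeyer & Meyer, 1973).

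**Lemma 4** *Fix a verifier. From $\xi$ and $1^b$ one can compute in polynomial time a table formula with address length $b$ that is positive if and only if the verifier accepts some witness.*

**Proof.** Encode configurations as strings of polynomial length $\lambda$, with a unique and absorbing accepting configuration. There are polynomial-size circuits $\mathrm{Addr}(C)$, giving the address read in configuration $C$, and $\mathrm{Next}(C,\gamma)$, giving the successor when the bit read is $\gamma$. If nothing is read, the address is $0^b$ and $\gamma$ is ignored. For a fixed $W$, the verifier accepts exactly when $2^\lambda$ applications of the map

$$C\mapsto \mathrm{Next}(C,W(\mathrm{Addr}(C)))$$

lead from the initial configuration to the accepting one.

Consider a game that starts with this pair of configurations. In each of $\lambda$ rounds, the existential player names a midpoint and the universal player keeps one of the two halves. Let $(C,C')$ be the final pair. The existential player now names $q$ and $\gamma$, and wins if

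$$q=\mathrm{Addr}(C),\qquad C'=\mathrm{Next}(C,\gamma),\qquad \gamma=W(q).$$

By induction on the number of rounds, this player has a winning strategy exactly when the verifier accepts $W$. The first two conditions are computed by a polynomial-size circuit from the moves. Convert that circuit to CNF, quantifying its gate variables existentially just before $q$ and $\gamma$. □

### 3.1 Upper Bounds

**Lemma 5** *There is a verifier that, given a problem of size $N$ and budget $b$, uses address length $b+O(\log N)$ and accepts some witness if and only if $\max_\delta V(\delta)\ge\theta$.*

**Proof.** The verifier reads its witness as $n$ local reward tables, whose entries have a fixed polynomial width large enough for $\pm B$. An address specifies the agent, the length of a record, its number among the possible records of that length, a local transition, and a bit position. This takes $b+O(\log N)$ bits.

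The verifier computes $V(\delta_1[w_1],\dots,\delta_n[w_n])$ exactly by enumerating all joint trajectories. It obtains each action from Lemma 2, reusing space. It accepts if the value is at least $\theta$. Every witness describes a legal joint policy, so acceptance is sound. By Lemma 3, some witness describes an optimal one. □

This answers the first question.

**Theorem 1** *Deciding a Dec-POMDP with independent transitions and observations is PSPACE-complete, even when the number of agents is part of the input. The same holds for problems with budget at most $c\log N$, for any constant $c$, and for the goal-oriented versions of these classes.*

**Proof.** The witnesses in Lemma 5 now have polynomial length, so all of them can be tried in polynomial space.

Hardness needs only one active agent and is due to Papadimitriou and Tsitsiklis (1987). We recall the reduction in goal-oriented form. Given a quantified CNF formula, the process secretly draws a uniform clause. The variables are then assigned in order: existential ones by the agent, and universal ones by fair coins that the agent sees. The final reward is $-1$ if the hidden clause is false and $0$ otherwise. The optimal value is zero exactly when the formula is true. □

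### 3.2 Lower Bounds

Given a table formula, we construct a team of two agents. Agent 1 plays the formula and ends with a claim $\gamma$ about an address $q$. Agent 2 receives an independent random address $y$ and gives an answer $\beta$. We want to penalize the event that $q=y$ and $\gamma\ne\beta$, although neither local process can store an address. We therefore have the agents repeat their addresses against a random challenge, and use spot checks to keep them truthful.

The actions are $A_1=\{0,1\}$ and $A_2=\{0,1\}^2$. Each local state contains a clock. An agent observes the bits that are said below to be shown to it, and otherwise observes $0$. Actions not mentioned have no effect.

**Setup (one step).** Process 1 draws a uniform clause index $\kappa\in\{1,\dots,k\}$ and a uniform position $j_1\in\{1,\dots,b\}$. Process 2 draws a uniform position $j_2\in\{1,\dots,b\}$. These three indices are independent and are never shown.

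**Commitment phase ($m$ steps).** The variables $v_1,\dots,v_m$ are assigned in order. An existential variable takes the value of agent 1's action. A universal variable is drawn uniformly by process 1 and shown to agent 1. Process 1 retains $q_{j_1}$, $\gamma$, and a flag $f_\varphi$ that ends as 1 exactly when clause $\kappa$ is false.

In the first $b$ steps of this phase, process 2 draws uniform bits $y_1,\dots,y_b$ and shows them to agent 2. It retains $y_{j_2}$. It also retains the first bit $\beta$ of agent 2's action in the last step of the phase.

**Test phase ($b$ rounds).** In the first step of round $\ell$, a fresh uniform bit $r_\ell$ is drawn, stored by process 1, and shown to agent 1. In the second step, agent 1 plays a bit $q'_\ell$ and agent 2 plays a pair $(y'_\ell,r'_\ell)$. The two processes respectively accumulate the parities

$$p_1=\sum_\ell q'_\ell r_\ell \bmod 2,\qquad p_2=\sum_\ell y'_\ell r'_\ell \bmod 2.$$

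Process 1 retains $r_{j_1}$ and the flag $f_1=[q'_{j_1}\ne q_{j_1}]$. Process 2 retains $r'_{j_2}$ and the flag $f_2=[y'_{j_2}\ne y_{j_2}]$. Here $[\cdot]$ denotes an indicator.

**Reward.** The pair of final local states determines $f_0=[\,j_1=j_2\text{ and }r_{j_1}\ne r'_{j_2}\,]$. The only reward is the terminal reward

$$J=-k f_\varphi-3b(f_1+f_2)-3b^2f_0-[\gamma\ne\beta]\,(-1)^{p_1+p_2}. \tag{4}$$

Each local state consists of a clock, at most two indices and a constant number of bits. The construction thus takes polynomial time.

We have not yet said how agent 2 learns $r_\ell$. The next lemma holds whether $r_\ell$ is shown to agent 2 or the agents exchange messages, however long, computed from what they have seen. Let $d$ denote Hamming distance.

**Lemma 6**

*(a) Every joint policy satisfies*

$$\mathbb E[J]\le-\Pr[\varphi\text{ is false}]-\Pr[q=y,\ \gamma\ne\beta]-\mathbb E[d(r,r')]. \tag{5}$$

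*(b) If the formula is positive and agent 2 learns each $r_\ell$ before the second step of round $\ell$, then the agents can achieve $\mathbb E[J]=0$ with no other exchange of information.*

*(c) If a joint policy passes no information before the test phase and makes both probabilities in (5) zero, then the formula is positive.*

**Proof.** (a) Let the *play* consist of all actions, observations and messages. It is a function of the universal variables, $y$ and $r$, so it is independent of $(\kappa,j_1,j_2)$. Conditionally on the play, the expectation of $kf_\varphi$ is the number of false clauses. The conditional expectations of $bf_1$, $bf_2$ and $b^2f_0$ are $d(q,q')$, $d(y,y')$ and $d(r,r')$. Let $\Delta$ be the sum of these three distances, and put

$$\chi=[\gamma\ne\beta]\,(-1)^{\sum_\ell(q_\ell+y_\ell)r_\ell}.$$

If $\Delta=0$, then $[\gamma\ne\beta](-1)^{p_1+p_2}=\chi$. Otherwise these two quantities differ by at most $2\le2\Delta$. Hence

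$$\mathbb E[J\mid\text{play}]\le-[\varphi\text{ is false}]-3\Delta-\chi+2\Delta=-[\varphi\text{ is false}]-\chi-\Delta .$$

The values $q,y,\gamma,\beta$ are fixed before the test phase, so $r$ is uniform and independent of them. Averaged over $r$, the sign in $\chi$ is 1 when $q=y$ and 0 otherwise. Thus

$$\mathbb E[\chi]=\Pr[q=y,\ \gamma\ne\beta]. \tag{6}$$

Taking expectations and using $\Delta\ge d(r,r')$ gives (5).

(b) Let $W$ make the formula true. Agent 1 follows a winning strategy for $W$, and agent 2 answers $\beta=W(y)$. In the test phase they play $q'=q$, $y'=y$ and $r'=r$. All four flags are zero, so $J=-\chi$. Since $\gamma=W(q)$, the probability in (6) is zero.

(c) Agent 2's answer depends only on $y$, and so defines a function $\beta=W(y)$. Each existential choice of agent 1 depends only on earlier universal variables, so these choices form a strategy for the existential player.

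Fix any assignment to the universal variables, and let $q$ and $\gamma$ be the resulting values. With positive probability this assignment is drawn and $y=q$. Since both probabilities in (5) vanish, $\varphi$ is true and $\gamma=\beta=W(q)$. The strategy therefore wins for $W$. □

### 3.3 The Classification

**Theorem 2** *There are polynomial-time reductions in both directions between planning and table formulas.*

*(a) A problem of size $N$ and budget $b$ reduces to a table formula with address length $b+O(\log N)$.*

*(b) A table formula with address length $b$ reduces to a goal-oriented problem with two agents and budget $b$. The only sharing in this problem can be taken to be $b$ fair coins seen by both agents. Alternatively, it can be taken to be $b$ free one-bit messages from agent 1 to agent 2 at fixed times.*

**Proof.** Part (a) combines Lemmas 5 and 4.

For (b), use the construction of Section 3.2. In the first version, $r_\ell$ is the environment's signal and is shown to both agents. In the second, process 1 draws $r_\ell$ privately, and a message step is inserted in the middle of each round. Both versions have $2^b$ possible records, and neither passes information before the test phase.

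If the formula is positive, Lemma 6(b) gives value zero. If some joint policy has value at least zero, Lemma 6(a) makes both probabilities in (5) vanish, and Lemma 6(c) shows that the formula is positive. □

For an integer $\alpha\ge2$, let $\mathcal C_\alpha$ be the class of languages whose members $\xi$ are exactly the inputs on which a fixed verifier accepts some witness with address length $c\lceil\log|\xi|\rceil^\alpha$, for a constant $c$. A verifier can check the tableau of a nondeterministic computation, and all witnesses can be tried in turn. Hence

$$\mathrm{NTIME}\bigl(2^{O(\log^\alpha|\xi|)}\bigr)\subseteq\mathcal C_\alpha\subseteq\mathrm{SPACE}\bigl(2^{O(\log^\alpha|\xi|)}\bigr).$$

For the same reason, verifiers with polynomial address length capture every language in NEXP. They capture no more, since an exponential witness can be guessed and a verifier runs in exponential time.

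**Corollary 1** *Deciding problems with budget at most $(\log N)^\alpha$ is complete for $\mathcal C_\alpha$. For every fixed $\varepsilon>0$, deciding problems with budget at most $N^\varepsilon$ is NEXP-complete. Both lower bounds hold under either restriction of Theorem 2(b).*

**Proof.** Membership follows from Lemma 5. For hardness, apply Lemma 4 and Theorem 2(b). Then add unreachable local states until $b\le(\log N)^\alpha$ or $b\le N^\varepsilon$, respectively. In both cases a polynomial number of states suffices. □

Extending Theorem 1 to budget $(\log N)^2$ would thus place $\mathrm{NTIME}(2^{\log^2|\xi|})$ inside PSPACE. By the nondeterministic time hierarchy (Seiferas, Fischer, & Meyer, 1978), that would separate NP from PSPACE.

We can now answer the third question.

**Corollary 2** *Deciding a goal-oriented Dec-POMDP with two agents is NEXP-complete when their transitions and observations are independent except for one common uncontrollable feature: a fair coin that is tossed at every step and seen by both.*

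**Proof.** Membership follows from Lemma 5. For hardness, take the coin version of Theorem 2(b), and toss a coin in all the other steps as well. The extra coins affect only observations, and the agents may ignore them. Conversely, the value of a policy that uses them is an average of the values obtained by fixing their outcomes. Each such fixing gives a policy for the original problem, so the optimal value is unchanged. □

## 4. An Algorithm for Agents That Share No Information

With independent transitions and observations there is only one record of each length. A local reward table is then an ordinary time-dependent reward $w_i(t,s,a,s')$, and $\delta_i[w_i]$ is an optimal policy for agent $i$'s own POMDP with that reward. Figure 1 searches over these rewards.

```
function OptLocalRewards(problem)
    best ← −∞
    for each tuple (w_1, ..., w_n) of tables with entries in {−B, ..., B}
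        v ← V(δ_1[w_1], ..., δ_n[w_n])      /* computed as in Lemma 5 */
        if v > best then
            best ← v
            solution ← (w_1, ..., w_n)
    return solution
```

*Figure 1: Optimal planning by search over local rewards.*

The algorithm is optimal by Lemma 3. It uses polynomial space, and hence singly exponential time, whereas the number of joint policies is doubly exponential in $T$. Its output has polynomial size. Each agent needs only its own table, from which it computes its actions by (3).

The same argument recovers the NP upper bound of Goldman and Zilberstein. The proof of Lemma 3 works for any fixed rule that selects a maximizer of $U_i$. If each agent observes its local state, dynamic programming finds a Markov maximizer in polynomial time. One can then guess the tables, solve the local problems, and evaluate (2) in polynomial time for any fixed number of agents.

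## 5. Decentralized Control with Direct Communication

The messages in Theorem 2 are sent on a fixed schedule. In the Dec-POMDP-Com model of Goldman and Zilberstein, the agents decide for themselves when to speak. After each step, each agent sends a letter from an alphabet $\Sigma$, and the letter arrives before the next action. The null letter is free, and we let every other letter cost 1.

We also consider *joint exchange*. Here a non-null message from either agent triggers a two-way exchange, at a total cost of 1 for that step. The exchange may reveal any part of the agents' histories, up to all of them, according to a fixed rule computable in polynomial time. If neither agent sends a message, nothing else is revealed.

An open channel could let the agents compare addresses before they commit. The following proof shows that this never pays enough to reach the threshold, and so answers the second question.

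**Theorem 3** *For every fixed alphabet with at least one non-null letter, deciding a goal-oriented Dec-POMDP-Com with two agents and independent transitions and observations is NEXP-complete. The same holds with joint exchange.*

**Proof.** Each agent has at most exponentially many histories. A joint policy can therefore be guessed and evaluated in exponential time.

For hardness, recall that deciding table formulas is NEXP-hard by Lemma 4. Use the construction of Section 3.2, with $r_\ell$ drawn privately by process 1. Apart from messages, its transitions and observations are independent. We claim that the optimal value is at least $-b/2$ exactly when the formula is positive.

Suppose that the formula is positive. The agents follow Lemma 6(b), and agent 1 sends a non-null letter after the first step of round $\ell$ exactly when $r_\ell=1$. No other non-null letter is sent. Agent 2 learns every $r_\ell$ in time, and the expected message cost is $b/2$. The value is $-b/2$.

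Conversely, fix any joint policy. Let $Y$ be the event that a non-null letter is sent before the test phase. Let $X_\ell$ be the event that one is sent immediately after the first step of round $\ell$. Under either cost model, the total message cost is at least $[Y]+\sum_\ell[X_\ell]$.

We next show that

$$\Pr[X_\ell]+\Pr[r'_\ell\ne r_\ell]\ge\tfrac12. \tag{7}$$

Condition on everything drawn before $r_\ell$. If $X_\ell$ occurs for at least one value of $r_\ell$, then it has conditional probability at least $1/2$. Otherwise agent 2 has the same history for both values of $r_\ell$. It then plays the same $r'_\ell$ in both cases and errs with conditional probability $1/2$. This proves (7).

Summing (7) over $\ell$, the expected message cost is at least $\Pr[Y]+b/2-\mathbb E[d(r,r')]$. Subtracting this from (5) gives

$$V(\delta)\le-\frac b2-\Pr[Y]-\Pr[\varphi\text{ is false}]-\Pr[q=y,\ \gamma\ne\beta].$$

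If $V(\delta)\ge-b/2$, all three probabilities are zero. In particular, every letter sent before the test phase is null, so no information passes before that phase. By Lemma 6(c), the formula is positive. □

With no channel, the problem is in PSPACE by Theorem 1. With a free channel that can carry every observation, the two agents face a centralized POMDP (Pynadath & Tambe, 2002), which is again in PSPACE. Theorem 3 shows that the case of costly communication is harder than both, unless PSPACE = NEXP.

## 6. Discussion

Independence of transitions and observations lowers the complexity of decentralized control even when local states are hidden. The team problem then lies in the same class as a single POMDP, because a local reward function of polynomial size captures everything that an agent needs to know about the others.

Sharing information enlarges this description. The local reward must now depend on the record of what was shared, and Theorem 2 shows that the resulting witness length, $2^b$ up to polynomial factors, characterizes the complexity. The shared bits need not say anything about the agents, since public coin tosses already make the problem NEXP-complete. Goldman and Zilberstein found that communication did not change the worst-case complexity of the classes they resolved. For the class they left open it does, unless PSPACE = NEXP.

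Our results concern exact optimization with a horizon given in unary. The algorithm of Section 4 establishes a space bound and is not intended for practical use. In our reductions, a negative instance may miss the threshold by an exponentially small amount. They therefore do not determine the complexity of approximating the value to a fixed additive error when rewards are normalized. That question remains open here, both for common features and for costly communication.
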